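# A Short Proof That Nearly Uncorrelated Inputs Suffice for a Threshold Gate

Claude

*Autonomous unpublished manuscript*

## Abstract

Roychowdhury, Siu, Orlitsky, and Kailath proved that, for even $n$, any $n$-variable Boolean function $f$ can be computed by one threshold gate from $2n$ Boolean functions, of which one has correlation $2^{-(n-1)}$ with $f$ and the rest are orthogonal to $f$. We derive this theorem from a single identity, obtained by subtracting the binary expansions of two consecutive integers. The identity also shows that: (1) the theorem holds for odd $n$; (2) the weighted sum can equal $f$, rather than merely agree with it in sign; (3) the weights can be explicit integers, the largest of which is as small as possible.

## 1 Introduction

### 1.1 Background

Suppose that a threshold gate computes $f$ from inputs whose correlations with $f$ are all exponentially small. Must the gate have exponentially many inputs? Hajnal et al. [1] showed that it must if the weights are polynomially bounded integers. Roychowdhury, Siu, Orlitsky, and Kailath [3] reached the same conclusion for arbitrary weights and mutually orthogonal inputs. They also proved that, with neither restriction, the conclusion fails for *every* $f$: for even $n$, some $2n$ inputs suffice, with one correlation equal to $2^{-(n-1)}$ and all the others zero [3, Theorem 6].

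This last theorem has the most involved proof in [3], and it is our subject. That proof uses linear-programming duality to pass to a condition on positive combinations of the rows of a sign matrix. It then builds the matrix recursively, in $n/2$ layers, from a $6\times4$ array with four special properties, one of which is checked by cases. The argument does not exhibit the weights, and its authors remark that they see no closed form for them.

The closest related construction appears in [2, 6]. As reported in [3, Section 5, Comment 3], it has $2n$ inputs and closed-form weights, but two of its inputs are correlated with $f$. Sherstov [4, Remark 4.2] observes that duality, together with lower bounds on perceptron weights, produces gates whose inputs all have exponentially small correlation with the output. Neither statement gives the exact parameters of the theorem.

The proof below gives those parameters without duality, recursion, or any cited result. Two of its devices come from [3]: reducing to the constant function by multiplying by $f$, and changing one entry of a vector whose entries sum to zero. It also uses the difference of two binary numbers, which is the usual linear form for the Comparison function (see, e.g., [5]).

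### 1.2 Framework

Let $N=2^n$, and label the points of $\{-1,1\}^n$ by $0,1,\ldots,N-1$ in any order. A *Boolean function* is then a vector $(f(0),\ldots,f(N-1))$ with entries $\pm1$. Products of functions are taken pointwise. We write $\mathbf 1$ for the all-one vector, and $\delta$ for the vector that is $1$ at the point $0$ and zero elsewhere. A function is *balanced* if its entries sum to zero.

We call $f$ a *threshold function* of $f_1,\ldots,f_S$ if some real combination $\sum_j w_jf_j$ is nowhere zero and has the sign of $f$ at every point. The *correlation* of $f$ and $g$ is

$$C_{fg}=\frac1N\sum_{k=0}^{N-1}f(k)g(k).$$

### 1.3 Results

Section 2 proves the theorem for all $n\ge1$, with $f$ equal to an explicit integer combination of the inputs. Section 3, which is not needed for that proof, shows that the largest weight is optimal and takes up the three comments that follow the theorem in [3].

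## 2 The Decomposition

A counter modulo $N$ increases by one at every step, except when it returns to zero. Each of its binary digits is balanced. Balanced functions can therefore be combined to give the value $1$ at all points but one, and one further function corrects that point.

**Theorem 1 [Decomposition]** Let $n\ge1$ and let $f$ be an $n$-variable Boolean function. There are Boolean functions $f_1,\ldots,f_{2n}$ and integers $w_1,\ldots,w_{2n}$, with $|w_j|\le 2^{n-1}$, such that

$$f=\sum_{j=1}^{2n}w_jf_j,\qquad C_{ff_1}=2^{-(n-1)},\qquad C_{ff_j}=0\quad(2\le j\le 2n).$$

In particular, $f$ is a threshold function of $f_1,\ldots,f_{2n}$.

**Proof:** For $0\le i<n$, let $b_i(k)$ be $+1$ or $-1$ according as the digit of $2^i$ in the binary expansion of $k$ is $1$ or $0$. Let $c_i(k)=b_i\big((k-1)\bmod N\big)$. Each $b_i$ is balanced, and so is its cyclic shift $c_i$.

The difference $k-\big((k-1)\bmod N\big)$ equals $1$ for $k\ne0$ and $1-N$ for $k=0$. Computed digit by digit, this says

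$$\sum_{i=0}^{n-1}2^i\,\frac{b_i-c_i}{2}=\mathbf 1-N\delta. \tag{1}$$

Parity alternates around the cycle, so $c_0=-b_0$ and the term with $i=0$ is $b_0$.

Let $u=b_0+2\delta$. Since $b_0(0)=-1$, the function $u$ is Boolean, and its entries sum to $2$. Substituting $N\delta=2^{n-1}(u-b_0)$ in (1) gives

$$\mathbf 1=2^{n-1}u+(1-2^{n-1})\,b_0+\sum_{i=1}^{n-1}2^{i-1}(b_i-c_i). \tag{2}$$

Denote the $2n$ functions $u,b_0,b_1,c_1,\ldots,b_{n-1},c_{n-1}$ by $g_1,\ldots,g_{2n}$, let $w_j$ be the coefficient of $g_j$ in (2), and set $f_j=fg_j$. Multiplying (2) by $f$ gives $f=\sum_jw_jf_j$. Since $f^2=\mathbf 1$, we have $C_{ff_j}=\frac1N\sum_k g_j(k)$, which is $2/N$ for $j=1$ and zero otherwise. □

Taking $n$ even and exchanging the indices $1$ and $4$ gives Theorem 6 of [3] as stated there.

In geometric terms, the balanced functions lie in the hyperplane orthogonal to $\mathbf 1$. Equation (1) reaches the point of that hyperplane which differs from $\mathbf 1$ only in coordinate $0$. The vector $u-b_0$ points along that coordinate, so a multiple of it completes the path to $\mathbf 1$. Figure 1 shows the case $n=3$.

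$$
\begin{array}{c|cccccc}
k&u&b_0&b_1&c_1&b_2&c_2\\ \hline
0&+&-&-&+&-&+\\
1&+&+&-&-&-&-\\
2&-&-&+&-&-&-\\
3&+&+&+&+&-&-\\
4&-&-&-&+&+&-\\
5&+&+&-&-&+&+\\
6&-&-&+&-&+&+\\
7&+&+&+&+&+&+\\ \hline
\text{column sum}&2&0&0&0&0&0\\
\text{weight}&4&-3&1&-1&2&-2
\end{array}
$$

Figure 1: The functions $g_j$ for $n=3$. Every row has weighted sum $1$.

## 3 On the Size of the Weights

The bound $2^{n-1}$ in Theorem 1 cannot be lowered, even if more inputs are allowed and only agreement in sign is required. This is an instance of the correlation argument of [1], which we include for completeness.

**Proposition 1** Let $f,f_1,\ldots,f_S$ be $n$-variable Boolean functions with $C_{ff_1}=2^{-(n-1)}$ and $C_{ff_j}=0$ for $j\ge2$. If $f$ is a threshold function of $f_1,\ldots,f_S$ with integer weights $w_1,\ldots,w_S$, then $w_1\ge2^{n-1}$.

**Proof:** For every $k$, the number $f(k)\sum_jw_jf_j(k)$ is a positive integer. Averaging over $k$ gives

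$$1\le\sum_{j=1}^S w_jC_{ff_j}=2^{-(n-1)}w_1.$$

□

**Comments:**

1. The matrix $A=[g_1\ \cdots\ g_{2n}]$ plays the role of the matrix $A$ in [3]. That matrix has repeated rows, which are separated there by enlarging it to $3n$ columns. Here the rows are already distinct, because row $k$ contains all the binary digits of $k$.

2. The weight vector
$$\mathbf w=\big(2^{n-1},\ 1-2^{n-1},\ 1,\ -1,\ 2,\ -2,\ \ldots,\ 2^{n-2},\ -2^{n-2}\big)^T$$
does not depend on $f$ and satisfies $A\mathbf w=\mathbf 1$. Thus closed-form weights are compatible with having only one correlated input.

3. Equation (1) also yields the parameters reported for the construction of [2, 6]. Use the $2n$ functions $b_i$ and $-c_i$ with weights $2^{i-1}$, but change the values of $b_{n-1}$ and $-c_{n-1}$ at $0$ from $-1$ to $+1$. This adds $N\delta$ to the sum and, after multiplication by $f$, leaves two inputs with correlation $2^{-(n-1)}$. We know that construction only through its description in [3]. It may rest on a similar identity, and we claim no novelty for this variant.
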